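# Hardness of Approximating the Energy Saving in Batched Multi-user Co-inference with Repeated Offloading

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server can process the same inference sub-task of many users in one batch. Shi et al. minimize user energy exactly when the deadline is common and the batch latency is independent of the batch size. We bound how far this result extends in their model, where the number $N$ of sub-tasks is part of the input and each of the $M$ users may offload several times. For concave batch latencies and a common deadline, no polynomial-time algorithm obtains a $1/G$ fraction of the optimal energy saving over local computing, even with a $G$ times longer deadline and a $G$ times faster server. This holds for every constant $G$ unless P = NP, and for $G=(MN)^{c/\log\log MN}$, with some $c>0$, under the randomized exponential time hypothesis. For affine latencies, the same bounds hold for attaining the optimal energy. Conversely, for concave latencies, total energy within $1+\varepsilon$ of optimal is attainable in polynomial time if the common deadline is multiplied by $O(\varepsilon^{-3}\log^3\Delta)$, where $\Delta$ measures the range of workloads and data sizes.

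## I. Introduction

Mobile devices can save energy by offloading parts of a deep neural network (DNN) to an edge server. A graphics processing unit serves many devices efficiently if their sub-tasks are batched. However, batching makes users wait for each other, so offloading and scheduling must be decided together.

Shi, Zhou, Niu, Jiang and Geng [1] formulate this problem. They solve it in $O(MN)$ time under two simplifications: a common deadline, and a batch latency that does not depend on the batch size. Without the simplifications they propose the heuristics IP-SSA and OG. They attribute NP-hardness to the mixed-integer form of the problem, without giving a reduction. Later work adds server frequency scaling [2], early exits [3], and asynchronous arrivals with affine batch latency [4]. To our knowledge, no approximation lower bound for the problem of [1] has been published.

The closest hardness result concerns dynamic DNNs, whose operator order depends on the input. Chen et al. [5] observe that batching them contains the shortest common supersequence problem, which Jiang and Li [6] proved hard to approximate. That argument does not apply here. All users traverse the same chain, so the chain itself is a common supersequence. Any hardness of this kind must come from the time that users spend away from the server.

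Our contributions are as follows.

- For concave latencies, the optimal energy saving is hard to approximate within an almost polynomial factor, even when the deadline and the server speed are enlarged by that factor (Theorem 2, which lists the complexity assumptions).
- For affine latencies, such enlargements do not suffice to attain the optimal energy (Theorem 2). Both results keep the common deadline, so the second simplification of [1] cannot be removed on its own.
- For concave latencies and a common deadline, we approximate the *total* energy within $1+\varepsilon$, using a deadline enlargement polylogarithmic in $\Delta$ (Theorem 3). This explains why the first lower bound concerns the saving.

The hard instances use many sub-tasks and many round trips, and their saving is a small fraction of the total energy. We make no hardness claim for a single partition point.

Several ingredients are borrowed. Amplifying a gap by substituting words into words goes back to [6]. Hiding an order at a random scale is used for maximum acyclic subgraph in [7]. Bounding a product by a multiplicative relaxation, with trivial constraints added for expansion, follows [8].

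Section II gives the model. Section III proves hardness for a simplified problem, and Section IV transfers it to co-inference. Section V concludes.

## II. System Model and Problem Formulation

### A. Co-inference Model

We use the model of [1]. The DNN is a chain of $N$ sub-tasks. Sub-task $n$ has workload $A_n>0$ and output size $B_n>0$, and the input has size $B_0>0$. All users start at time zero.

User $m$ chooses a frequency $f_m\in[f_{m,\min},f_{m,\max}]$ and a *plan*, the set of sub-tasks that it offloads. A local sub-task takes time $A_n/f_m$ and energy $\kappa_mA_nf_m^2$.

A *segment* is a maximal run of offloaded sub-tasks. Its input is uploaded at rate $R_m^{\rm u}$ and power $p_m^{\rm u}$. Its output is downloaded at rate $R_m^{\rm d}$ and power $p_m^{\rm d}$, except that the final result is returned for free.

### B. Batch Processing Model

The server runs one batch at a time. A batch of $b$ copies of sub-task $n$ takes time $F_n(b)$, with $F_n(0)=0$, and starts only when all its inputs are at the server.

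The latencies are *concave* if every $F_n$ is nondecreasing and concave on $\{0,\dots,M\}$. They are *affine* if $F_n(b)=a_n+c_nb$ for $b\ge1$, with $a_n,c_n\ge0$. Affine latencies are concave.

### C. Problem Formulation

Problem P1 of [1] minimizes the total user energy subject to the deadlines. We always take a common deadline $l$. We also keep both standing assumptions of [1]:
$$F_n(1)\le A_n/f_{m,\max},\qquad \sum_n A_n/f_{m,\max}\le l .$$

The *saving* of a solution is the minimum energy of purely local computing minus the energy of the solution.

For $\rho,\sigma\ge1$, a solution is *$(\rho,\sigma)$-relaxed* if it is feasible with deadline $\rho l$ and latencies $F_n/\sigma$. The optimal energy OPT, the local energy and the optimal saving always refer to the unrelaxed instance.

## III. Simplified Problem and its Hardness

Let $\Sigma$ be an ordered alphabet of $K$ letters. A *word* is a strictly increasing sequence of letters. A *timetable* is a sequence $Z=(Z_1,\dots,Z_R)$ of subsets of $\Sigma$, called rounds. Its *volume* is $\sum_r|Z_r|$.

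The *score* $\mathrm{sc}(w,Z)$ is the largest number of letters of $w$ that can be matched, in order, to strictly increasing rounds containing them. Letters will represent blocks of the DNN, volume will represent server time, and a round will represent a transmission delay.

**Theorem 1.** *There is a rational constant $\lambda\in(1,2]$ with the following property. From a 3-CNF formula of size $n$ and an integer $t\ge1$, one can compute $K,D,W\le n^{O(t)}$ and sample, in time $n^{O(t)}$, from a distribution on words of a common length $k$. For fixed $t$, the distribution is uniform on a list computable in polynomial time.*

*Call a timetable* small *if it has at most $D$ rounds and volume at most $W$. Call it* admissible *if it has at most $\lambda^tD$ rounds and volume at most $\lambda^tW$. Each of the following can be arranged.*

1. *$D=2^t$. If the formula is satisfiable, some small timetable gives every word score $D$. Otherwise, every admissible timetable has expected score at most $D/\lambda^t$.*
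2. *$W\ge K$. If the formula is satisfiable, some small timetable gives every word score $k$. Otherwise, every admissible timetable has expected score at most $k-3/4$.*

*Proof.* See Appendix A. ∎

The obstacle is that one sweep through the alphabet matches every word completely. We therefore make many copies of each letter, called stages, and choose them at a random scale. A timetable with few rounds then cannot exploit their order.

## IV. Extension to Co-inference

### A. From Words to Users

A user has only a few parameters, so it cannot name an arbitrary word directly. We store the words in the data sizes $B_n$, and let each user's energy parameters select one of them.

**Lemma 1.** *Let $w^1,\dots,w^J$ be words on $K$ letters, and let $D,W,G_0,b_0$ be positive integers with $b_0W\ge K$. In time polynomial in these numbers, one can construct an instance of P1 with the following properties.*

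1. *Each $F_n(b)$ equals $bF_n(1)$ or $\min(b,b_0)F_n(1)$.*
2. *If a timetable with at most $D$ rounds and volume at most $W$ has mean score $s$ on the words, then some feasible solution saves $sM$.*
3. *If a $(\rho,\sigma)$-relaxed solution with $\rho\sigma\le G_0$ saves $sM$, then some timetable with at most $11G_0D$ rounds and volume at most $10G_0W$ has mean score at least $s-1/4$.*

*Proof.* See Appendix B. ∎

### B. Lower Bounds

The randomized exponential time hypothesis (ETH) implies that no bounded-error algorithm solves 3SAT on $n_0$ variables in time $2^{o(n_0)}$.

**Theorem 2.** *Suppose that a polynomial-time algorithm always returns a $(G,G)$-relaxed solution, with one of these guarantees:*

- *(a) on instances with concave latencies, it saves at least $1/G$ of the optimal saving;*
- *(b) on instances with affine latencies, its energy is at most OPT.*

*Then:*

1. *If $G$ is constant, then $\mathrm P=\mathrm{NP}$.*
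2. *If $G=2^{(\log MN)^{1-\epsilon}}$ for a constant $\epsilon\in(0,1)$, then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.*
3. *If $G=(MN)^{c/\log\log MN}$ for a sufficiently small absolute constant $c>0$, then the randomized ETH fails.*

*Proof.* For (a), use Theorem 1(1) and $b_0=K$. For (b), use Theorem 1(2) and $b_0=1$, so that every latency is constant or linear.

Let $R=\lfloor\lambda^tD\rfloor$, and sample $J=16k^2(RK+1)$ words. There are $2^{RK}$ timetables with $R$ rounds, and shorter ones can be padded. By Hoeffding's inequality, with probability at least $1-e^{-2}$, none has a mean score exceeding its expectation by more than $1/4$. For fixed $t$, use the entire list instead of sampling.

Apply Lemma 1 with $G_0=\lfloor\lambda^t/11\rfloor$. The instance has $MN\le n^{at}$ for a constant $a$.

If the formula is satisfiable, the optimal saving is at least $DM$ in case (a), and at least $kM$ in case (b). If it is unsatisfiable and $G^2\le G_0$, every $(G,G)$-relaxed solution saves at most
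$$(D/\lambda^t+\tfrac12)M<DM/G\ \text{ in case (a)},\qquad (k-\tfrac14)M\ \text{ in case (b)}.$$
The algorithm therefore decides satisfiability in time $n^{O(t)}$.

It remains to ensure $G^2\le G_0$ for large $n$. For statement 1, take a large constant $t$. For statement 2, take $t=\lceil(\log n)^{1/\epsilon}\rceil$, so that $\log G=o(t)$.

For statement 3, we may assume $n\le n_0^4$, and we take $t=\lceil n^{1/8}\rceil$. Then $\log G\le8act$, which suffices for small $c$. The running time is $2^{O(\sqrt{n_0}\log n_0)}$. ∎

### C. Upper Bounds

For concave latencies, the factor in Theorem 2 cannot reach $M$. Compute each user's single-user optimum by [1, Alg. 1], and run these solutions one after another. The result is $(M,1)$-relaxed and has energy at most OPT.

A much smaller enlargement suffices if a small error in the total energy is allowed. Define
$$\Delta=2+\max\Big\{\frac{\sum_nA_n}{\min_nA_n},\ \frac{\sum_nB_n}{\min_nB_n}\Big\}.$$
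In the instances of Lemma 1, $\Delta=O(N)$.

The *profile* of a plan consists of its local workload, uploaded bits and downloaded bits. Its *type* is obtained by rounding each nonzero coordinate up to a power of $1+\varepsilon$. There are $O(\varepsilon^{-3}\log^3\Delta)$ possible types.

**Algorithm 1: Grouping by type**

1. For every type $\tau$ and every $b\le M$, seek a plan $\mathcal S$ with profile at most $(1+\varepsilon)\tau$. Its cost $\sum_{n\in\mathcal S}F_n(b)$ must be no larger than that of any plan with profile at most $\tau$.
2. Let $b_\tau$ be the largest $b$ for which a plan of cost at most $l$ was found, and let $\mathcal S_\tau$ be that plan. Set $b_\tau=0$ if there is none.
3. For each user and type, find the lowest allowed frequency at which profile $\tau$ needs at most $(1+\varepsilon)l$ of local and transmission time. Price the pair by the resulting energy. Forbid the pair if no such frequency exists.
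4. Compute a minimum-price assignment of users to types, with capacities $b_\tau$.
5. Serve the types one after another. Users of type $\tau$ follow $\mathcal S_\tau$ together, with one batch per offloaded sub-task.

**Theorem 3.** *For concave latencies, a common deadline and $\varepsilon\in(0,1]$, Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. It returns an $(O(\varepsilon^{-3}\log^3\Delta),1)$-relaxed solution with energy at most $(1+\varepsilon)^2\,\mathrm{OPT}$.*

*Proof.* See Appendix C. ∎

## V. Conclusion

Once latency may grow with the batch size, P1 changes from solvable in $O(MN)$ time to hard even with greatly enlarged resources. Under the randomized ETH, the enlargement needed to attain the optimal energy in polynomial time, for affine or concave latencies, lies between $(MN)^{c/\log\log MN}$ and $M$. We leave open whether a fixed power of $M$ is necessary, and whether Theorem 2(a) holds for affine latencies.

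## Appendix A: Proof of Theorem 1

We use two consequences of the PCP theorem. For some constant $\gamma\in(0,1)$, 3SAT reduces in polynomial time to each of the following gap problems.

- Given a formula with three distinct variables per clause and five occurrences per variable, decide whether it is satisfiable or every assignment violates at least a $\gamma$ fraction of the clauses [9].
- Given an $n$-vertex graph with degrees in $\{1,2,3\}$ and an integer $h\le n$, decide whether its minimum vertex cover has size at most $h$ or at least $h+\gamma n$ [10], [11].

Both constructions are recursive. Level 0 has one letter and one word, consisting of that letter.

### 1) Load and stages

For a constant $\theta\in(0,1)$, define the *load* of a timetable on $K$ letters by $\Phi(Z)=\sum_r(|Z_r|/K)^\theta$. By concavity,
$$\Phi(Z)\le R^{1-\theta}(\text{volume}/K)^\theta. \tag{1}$$

Let $P=\{1,\dots,5\}^S$ be the set of *stages*, ordered lexicographically. Choose $s\in\{1,\dots,S\}$ uniformly, and then a uniform prefix $\pi$ of length $s-1$. Independently for $i=1,\dots,5$, let $p_i$ be a uniform stage with prefix $\pi i$. Thus $p_1<\dots<p_5$.

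Consider a timetable $Z$ on a lexicographically ordered alphabet $P\times X\times\Sigma$. Each pair $(p,x)$ induces a timetable on $\Sigma$. For an interval $I$ of rounds, let $\Phi_{p,x}(I)$ be its load on $I$, and let $\Phi(I)$ be the load of $Z$ on $I$.

Norms below refer to the uniform distribution on $P\times X$. We have
$$\|\Phi_{\cdot,\cdot}(I)\|_{1/\theta}\le\Phi(I). \tag{2}$$
This is an equality for one round, and follows in general from Minkowski's inequality.

For nonnegative vectors indexed by rounds, write $\nu(I)=\sum_{r\in I}\nu(r)$, $|\nu|=\nu([1,R])$, and
$$\mathrm{Inv}(\nu,\nu')=\sum_{r'\le r}\nu(r)\nu'(r').$$
Then
$$\mathrm{Inv}(\nu,\nu')+\mathrm{Inv}(\nu',\nu)\ge|\nu||\nu'|. \tag{3}$$

In this appendix, $o(1)$ denotes a bound that depends only on $\theta$ and $S$, and tends to zero as $S\to\infty$.

**Lemma 2.** *Let $(x,x')$ be a random pair in $X^2$, independent of the stages, with each marginal at most five times the uniform distribution. Let $i\ne j$.*

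1. *For every function $\chi$ on $P\times X$ and an independent uniform stage $p$,*
$$|\mathbb E\chi(p_i,x)-\mathbb E\chi(p,x)|\le o(1)\|\chi\|_{1/\theta}.$$
2. *Suppose that $\nu_{p,x}\ge0$ and $\nu_{p,x}(I)^2\le\Phi_{p,x}(I)$ for all $p,x,I$. Let $\nu_{\pi,x}$ be the average over stages with prefix $\pi$. For $\mathcal B=\mathrm{Inv}$, and also for $\mathcal B(\nu,\nu')=|\nu||\nu'|$,*
$$|\mathbb E\mathcal B(\nu_{p_i,x},\nu_{p_j,x'})-\mathbb E\mathcal B(\nu_{\pi,x},\nu_{\pi,x'})|\le o(1)\Phi(Z).$$

*Proof.* The density of $p_i$ at $p$, relative to the uniform distribution, is five times the fraction of digits of $p$ equal to $i$. It is bounded by 5, and has mean 1 and variance $4/S$. Hölder's inequality gives statement 1.

For statement 2, conditional independence lets us replace $p_i,p_j$ by the prefixes $\pi i,\pi j$. Put $\|\alpha\|_*=\max_r|\alpha([1,r])|$. Changing one argument of $\mathcal B$ by $\alpha$ changes its value by at most $2\|\alpha\|_*$ times the mass of the other argument.

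By (2) and Jensen's inequality, these masses have second moments $O(\Phi(Z))$. By Cauchy–Schwarz, it suffices to show
$$\mathbb E\|\nu_{\pi d,x}-\nu_{\pi,x}\|_*^2\le o(1)\Phi(Z) \tag{4}$$
for a uniform digit $d$ and a uniform $x$.

Let $Q=\lceil\sqrt S\rceil$. Split the rounds into at most $2Q+1$ intervals, each of which is a single round or is *light*, meaning $\Phi(I)\le\Phi(Z)/Q$.

For each right endpoint $r$, the values $\nu_{\pi,x}([1,r])$ form a martingale as the digits of a uniform stage are revealed. Its $S$ increments are orthogonal. Hence the increment at a uniform step has mean square at most $\Phi(Z)/S$.

For the light intervals, (2) gives
$$\mathbb E\max_{I\text{ light}}\nu_{p,x}(I)^2\le\Big(\sum_{I\text{ light}}\Phi(I)^{1/\theta}\Big)^\theta\le Q^{\theta-1}\Phi(Z).$$
The same bound holds for prefix averages by Jensen's inequality. The left side of (4) is therefore at most $\big(2(2Q+1)/S+4Q^{\theta-1}\big)\Phi(Z)$. ∎

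### 2) Concatenating independent words

Let $1<q\le3/2$ and $g=2^q-2<1$. For nonnegative numbers,
$$\Big(\sum_iY_i\Big)^q\le\sum_iY_i^q+g\sum_{i<j}(Y_iY_j)^{q/2}. \tag{5}$$

We include a proof of this elementary inequality. The function $(a+b)^q-a^q-b^q$ is concave in $b$ and vanishes at $b=0$, so it is subadditive in $b$. This reduces (5) to two terms.

By homogeneity, take $a=e^z$ and $b=e^{-z}$ with $z\ge0$. The function equals $g$ at $z=0$, and its derivative is $q[(a+b)^{q-1}(a-b)-(a^q-b^q)]$. This is nonpositive, because $y^q-(1-y)^q-(2y-1)$ is concave on $[1/2,1]$ and vanishes at both ends.

**Lemma 3.** *Fix a timetable and five independent random words whose concatenation is a word. Let $f_i(I)$ be the score of word $i$ within the interval $I$, and let $Y^*$ be the score of the concatenation. Suppose that $\mathbb Ef_i(I)^q\le\phi_i(I)$ for all $I$, where each $\phi_i$ is a nonnegative vector. Put $\phi=\sum_i|\phi_i|$, and define $\nu_i$ by $\nu_i([1,r])=\mathbb Ef_i([1,r])^{q/2}$. Then $\nu_i(I)^2\le\phi_i(I)$, and*
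$$\mathbb E(Y^*)^q\le\phi+g\sum_{i<j}\big(|\nu_i||\nu_j|-4\,\mathrm{Inv}(\nu_i,\nu_j)\big)+1760\,g^{3/2}\phi .$$

*Proof.* Scores are monotone, and are subadditive over adjacent intervals. Hence $0\le\nu_i(I)\le\mathbb Ef_i(I)^{q/2}\le\sqrt{\phi_i(I)}$.

Put $Y_i=f_i([1,R])$ and $Y=\sum_iY_i\ge Y^*$. By (5) and independence,
$$\mathbb EY^q\le\sum_i\mathbb EY_i^q+g\sum_{i<j}|\nu_i||\nu_j|,\qquad \sum_{i<j}|\nu_i||\nu_j|\le2\phi. \tag{6}$$

The claimed upper bound is at least $(1-6g)\phi$, so we may assume $\mathbb E(Y^*)^q>(1-6g)\phi$. Then (6) gives
$$\mathbb E(Y-Y^*)^q\le8g\phi,\qquad |\phi_j|-\mathbb EY_j^q\le8g\phi .$$
For fixed $r$, the excess $e_j(r)=f_j([1,r])+f_j((r,R])-Y_j\ge0$ therefore satisfies
$$\mathbb Ee_j(r)^q\le2^{q-1}|\phi_j|-\mathbb EY_j^q\le9g\phi. \tag{7}$$

Fix $i<j$ and $u\in(0,1)$. Let $\tau$ be the first round with $f_i([1,\tau])^{q/2}\ge uY_i^{q/2}$. It is independent of word $j$, so (7) also holds at $r=\tau$.

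In an optimal matching of the concatenation, either word $i$ uses only rounds before $\tau$, or word $j$ uses only rounds after $\tau$. In the first case, word $i$ contributes at most $uY_i$. Thus
$$\min\{(1-u)Y_i,\ f_j([1,\tau])\}\le Y-Y^*+e_j(\tau).$$
Both terms in the minimum are at most $Y$. By Cauchy–Schwarz,
$$(1-u)^{q/2}\,\mathbb E\big(Y_if_j([1,\tau])\big)^{q/2}\le\sqrt{34g\phi\cdot3\phi}\le11\sqrt g\,\phi .$$

Divide by $(1-u)^{q/2}$ and integrate over $u$. The left side becomes $\mathrm{Inv}(\nu_i,\nu_j)$, so this quantity is at most $44\sqrt g\,\phi$. Summing over the ten pairs and using (6) proves the lemma. ∎

### 3) Proof of statement (1)

*Base words.* Take a formula from the first gap problem. Create three nodes for each clause and five for each variable, so that the two kinds of node are equally numerous. A clause node has three letters, one per literal. A variable node has two letters, one per truth value. Let $X$ be the set of all these letters.

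A *test* is one of the following, each with probability $1/2$.

- *Free test.* Choose a clause node $u$ and a variable node $v$ independently and uniformly. With letters $a,a',a''$ and $z,z'$, the two sequences of the test are $(a,a',a'',z,z')$ and $(a'',a',a,z',z)$.
- *Check test.* Choose a uniform clause node $u$, a uniform literal $a$ of it, and a uniform node $v$ of that literal's variable. Let $z$ make $a$ true and $z'$ make it false. The two sequences are $(a,a',a'',z,z')$ and $(a'',a',z',a,z)$. The pair $\{a,z'\}$ is *forbidden*.

Let $(x_1,\dots,x_5)$ be one of the two sequences, chosen uniformly. Every letter occurs with probability $5/|X|$. Two letters appear in opposite orders in the two sequences exactly when they share a node or form the forbidden pair.

A word of level $t+1$ is the concatenation of $(p_i,x_i,w_i)$ for $i=1,\dots,5$. Here the $w_i$ are independent words of level $t$, and $(p,x,w)$ prefixes every letter of $w$ by $(p,x)$. Put $D=2^t$ and $W=(2/5)^tK$ at level $t$.

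*Satisfiable case.* Fix a satisfying assignment. Select a true literal at each clause node and the assigned value at each variable node. Every base sequence contains a selected clause letter followed later by a selected variable letter.

Run the level-$t$ timetable simultaneously under all selected clause letters in all stages, and then under all selected variable letters. This doubles the score and the number of rounds. It multiplies the ratio of volume to alphabet size by $2/5$, as required.

*Unsatisfiable case.* For weights $y\ge0$ on $X$, let $y_u$ and $y_v$ be the total weights of the tested nodes. Let $\zeta$ be the product of the weights of the forbidden pair, or zero for a free test. We claim that, with $\delta=\gamma/104$,
$$\mathbb E\big[\tfrac12(y_u-y_v)^2+2\zeta\big]\ge\delta\,\mathbb E(y_u^2+y_v^2). \tag{8}$$

Label the nodes independently, in proportion to their weights, and arbitrarily when the total weight is zero. Let $\psi$ be the probability that a given check test receives its forbidden pair, so $\zeta=\psi y_uy_v$. Choosing a random node of each variable defines an assignment, and hence $\mathbb E_{\rm check}\psi\ge\gamma/3$.

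Put $E_1=\mathbb E_{\rm free}(y_u-y_v)^2$ and $E_2=\mathbb E_{\rm check}\psi y_u^2$. The left side of (8) is at least $(E_1+E_2)/4$. With $\mu=\mathbb Ey_v$, independence gives $E_1=\mathbb E(y_u-\mu)^2+\mathbb E(y_v-\mu)^2$. It follows that $\gamma\mu^2/3\le2(E_1+E_2)$, and
$$\mathbb E(y_u^2+y_v^2)\le4\mu^2+2E_1\le26(E_1+E_2)/\gamma .$$
This proves (8).

Now take any vectors $\nu_x\ge0$, and put $y(x)=|\nu_x|$. Average $|\nu_{x_i}||\nu_{x_j}|-4\,\mathrm{Inv}(\nu_{x_i},\nu_{x_j})$ over the two sequences of a test. A pair with a fixed order contributes at most the product of its weights. By (3), a pair appearing in both orders contributes at most minus that product. The sum over pairs is therefore at most
$$\tfrac12\sum_iy(x_i)^2-\tfrac12(y_u-y_v)^2-2\zeta .$$
By (8), with $x$ uniform on the right,
$$\mathbb E\sum_{i<j}\big(|\nu_{x_i}||\nu_{x_j}|-4\,\mathrm{Inv}(\nu_{x_i},\nu_{x_j})\big)\le5(\tfrac12-\delta)\,\mathbb E|\nu_x|^2. \tag{9}$$

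Choose the constants in the following order.

1. Choose $q$ with $1760\sqrt g\le\delta/4$, and put $c_0=5(2^{q-1}-g\delta/2)$.
2. Since $2c_0/5<2^q$, choose $\theta<1$ and $\lambda\in(1,2]$ with $2c_0\lambda5^{-\theta}\le(2/\lambda)^q$.
3. Choose $S$ sufficiently large.

We prove by induction that every timetable of level $t$ satisfies
$$\mathbb E\,\mathrm{sc}(w,Z)^q\le c_0^t\,\Phi(Z). \tag{10}$$
This is clear at level 0. At level $t+1$, condition on the stages and the base sequence, and apply Lemma 3 with $\phi_i=c_0^t\Phi_{p_i,x_i}$.

The resulting vectors $\nu_{p,x}$, divided by $c_0^{t/2}$, satisfy the hypothesis of Lemma 2(2). We may thus replace them by $\nu_{\pi,x}$, up to the error in that lemma, and apply (9) for each $\pi$. By (2) and Jensen's inequality, $\mathbb E|\nu_{\pi,x}|^2\le c_0^t\Phi(Z)$. By (2) and Lemma 2(1), $\mathbb E\phi\le(5+o(1))c_0^t\Phi(Z)$. Hence
$$\mathbb E\,\mathrm{sc}^q\le\big[5+5g(\tfrac12-\delta)+5g\delta/4+o(1)\big]c_0^t\Phi(Z)\le c_0^{t+1}\Phi(Z).$$

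By (1), an admissible timetable has load at most $(2\lambda5^{-\theta})^t$. Then (10) gives $\mathbb E\,\mathrm{sc}\le(2/\lambda)^t$. ∎

### 4) Proof of statement (2)

Take an $n$-vertex graph from the second gap problem, and let $X$ be its vertex set. Put $\omega=1+h/n\le2$ and $\beta=\gamma/16$. Choose $L$ with $(1-\gamma/40)^{\beta L}\le1/4$, then $\theta<1$ with $(3L)^{1-\theta}\le1+\beta$, and finally a large $S$.

A *piece* is a word $(p_1,u,w)(p_2,v,w')$. Here $(u,v)$ is a uniform oriented edge, and $w,w'$ are independent words of level $t$. A word of level $t+1$ concatenates $L$ independent pieces on $L$ successive copies of the piece alphabet. Put $D=(3L)^t$ and $W=\omega^tK$ at level $t$.

*Small cover.* Run the level-$t$ timetable under all cover vertices, then under all other vertices, and then under the cover again, always in all stages. This matches every piece completely. Treating the $L$ copies in turn gives the required bounds.

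*No small cover.* The independence number $\alpha$ is at most $n-h-\gamma n$. Call a level *$T$-hard* if every timetable of load below $T$ matches its random word completely with probability at most $1/4$. Level 0 is 1-hard.

Suppose that level $t$ is $T$-hard. We show that a timetable of load below $(\omega+\gamma/2)T$ fails to match a piece completely with probability at least $\gamma/40$.

For each $(p,x)$, lay intervals of lengths $\Phi_{p,x}(\{r\})/T$ end to end, covering $[0,z_{p,x}]$. Let $\nu_{p,x}(r)$ be the length of the part of interval $r$ inside $(z_{p,x}-1,1)$. Then $|\nu_{p,x}|\le1$ and $\nu_{p,x}(I)^2\le\Phi_{p,x}(I)/T$. If $\nu_{p,x}(r)>0$, the load strictly before $r$ and the load strictly after $r$ are both below $T$.

Call the choice of edge and stages *blocked* if $z_{p_1,u}<1$ or $\mathrm{Inv}(\nu_{p_1,u},\nu_{p_2,v})>0$. A blocked piece is completely matched with probability at most $1/2$. This is immediate in the first case. In the second, there are rounds $r'\le r$ with $\nu_{p_1,u}(r)>0$ and $\nu_{p_2,v}(r')>0$. A complete match must fit $w$ before $r$ or $w'$ after $r'$, and each event has probability at most $1/4$.

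Let $\xi$ be the fraction of pairs with $z_{p,x}<1$. Every oriented edge has probability at least $1/(3n)$, so Lemma 2(1) gives
$$\Pr[\text{blocked}]\ge\xi/3-o(1). \tag{11}$$

Also, $|\nu_{p,x}|\ge2-z_{p,x}-2\cdot\mathbf 1[z_{p,x}<1]$. By (2), the mean of $|\nu_{p,x}|$ is at least $\alpha/n+\gamma/2-2\xi$.

For $y\in[0,1]^X$, we have $\sum_{\text{edges }uv}y_uy_v\ge\sum_xy_x-\alpha$. Indeed, include each vertex independently with probability $y_x$; deleting one endpoint of each induced edge leaves an independent set. Apply this to $y_x=|\nu_{\pi,x}|$. Since $\mathrm{Inv}\le1$ here, (3) and Lemma 2(2) give
$$\Pr[\text{blocked}]\ge\gamma/6-2\xi/3-o(1). \tag{12}$$
Twice (11) plus (12) yields $\Pr[\text{blocked}]\ge\gamma/18-o(1)\ge\gamma/20$. This proves the claim about pieces.

By concavity, the load of a level-$(t+1)$ timetable is at least the mean load of its $L$ copies. If it is below $(1-\beta)(\omega+\gamma/2)T$, the claim applies to more than $\beta L$ copies. All pieces are then matched with probability at most $1/4$.

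Since $(1-\beta)(\omega+\gamma/2)\ge\omega(1+\beta)^2$, level $t$ is $\omega^t(1+\beta)^{2t}$-hard. By (1), an admissible timetable has load at most $\lambda^t\omega^t(1+\beta)^t$. Any $\lambda<1+\beta$ therefore proves statement (2).

Take one rational $\lambda>1$ small enough for both statements. Since $S$ and $L$ are constants, the size and sampling bounds follow from the recursions. ∎

## Appendix B: Proof of Lemma 1

*Construction.* Put
$$f=J+1,\quad u_i=J+i,\quad \Lambda=b_0W/D,\quad l=10b_0W,\quad C=1280\,G_0fb_0WJK .$$

The DNN has one block per letter, in order. A *separator* sub-task lies before, between and after the blocks. Block $v$ consists of sub-tasks $(v,J),\dots,(v,1)$ in this order. Its *key* sub-task $(v,1)$ has workload $J+1$. Every other sub-task has workload 1.

Set $F_n(1)=A_n/f$. Separators have latency $bF_n(1)$, and the other sub-tasks have latency $\min(b,b_0)F_n(1)$.

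The input of $(v,i)$ has size $2u_i^2-1$ if $v$ occurs in $w^i$, and $2u_i^2+1$ otherwise. All remaining data sizes are $2J^2$. Thus every size lies in $[2J^2,9J^2]$.

There are $C$ users for each word $w^j$, so $M=CJ$. All have fixed frequency $f$ and both rates equal to $2J^2/\Lambda$. Choose their energy parameters so that a user of word $j$ spends

- $4u_j$ per unit of local workload,
- 1 per uploaded bit,
- $u_j^2/J^2$ per downloaded bit.

Local computing takes time at most $2K\le l$, and energy at most $32J^2K$ per user. Both standing assumptions hold.

*Savings of segments.* Savings add over segments. For a user of word $j$, the segment from $(v,i)$ through $(v,1)$ saves
$$4u_ju_i-(2u_i^2\mp1)-2u_j^2=\pm1-2(i-j)^2 .$$
This equals 1 if $i=j$ and $v$ occurs in $w^j$, and is negative otherwise. Ending earlier in the block loses at least $4u_j$ and does not reduce the download cost. So these unit savings are the only positive savings of segments without a separator.

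*Statement 2.* Fix an optimal matching for each word. Every user offloads the profitable segment of each matched letter.

For each used letter–round pair $(v,r)$, form a job that runs block $v$ for the users matched there, each joining at its own sub-task. The job is ready when they have all uploaded. It takes at most $2b_0$, so the total server time is at most $2b_0W$. Start any ready job whenever the server is idle. There is no deadlock, because every precedence increases $r$.

We use the usual list-scheduling argument. Start from the last user to finish and move to its last job. Then move to the last user to upload for that job, to that user's previous job, and so on. Both $r$ and $v$ strictly decrease along this chain.

The server is idle only while a user on the chain transmits or computes locally. The chain has at most $D$ jobs, each accounting for at most $5.5\Lambda$ of transmission. Its local computations cover disjoint parts of the DNN. All users therefore finish by
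$$2b_0W+5.5\Lambda D+2K\le l .$$

*Statement 3.* Call a user *exceptional* if it offloads a separator or joins a key batch of size below $b_0$. Such batches take at least $1/(f\sigma)$ per user. There are at most $f\rho\sigma l$ exceptional users, and together they save at most
$$10G_0fb_0W\cdot32J^2K=M/4 .$$

Put letter $v$ in round $r$ if a key batch of block $v$, of size at least $b_0$, starts in $[(r-1)\Lambda,r\Lambda)$. There are at most $10\rho D+1\le11G_0D$ rounds. Each such batch takes $b_0/\sigma$, so the volume is at most $10G_0W$.

The profitable segments of any other user end in such batches. Consecutive ones are separated by a download lasting $\Lambda$, so their rounds strictly increase. That user's saving is at most the score of its word. Summing over users proves the statement. ∎

## Appendix C: Proof of Theorem 3

Each profile coordinate is a sum of at most $N$ terms. For step 1, round each term down to a multiple of $\varepsilon/N$ times the corresponding coordinate of $\tau$. A zero coordinate forbids all such terms. A dynamic program along the chain records the three rounded sums and whether the last sub-task was offloaded. Minimizing cost subject to rounded sums at most $\tau$ gives the required plan in polynomial time. Step 4 is a minimum-cost flow.

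Consider an optimal solution. Suppose that $b\ge1$ users have plans of type $\tau$, and that $b_n$ of them offload sub-task $n$. Concave latencies are monotone and subadditive, so $\sum_nF_n(b_n)\le l$. The average cost of these users' plans at batch size $b$ is
$$\sum_n\frac{b_n}{b}F_n(b)\le\sum_nF_n(b_n)\le l .$$
Thus $b_\tau\ge b$. Assigning every user to its type in the optimum is feasible in step 4, at total price at most $(1+\varepsilon)\mathrm{OPT}$. Using the plans $\mathcal S_\tau$ multiplies the energy by at most another $1+\varepsilon$.

Within a group, let every step wait for the slowest member. Local computing, uploading and downloading each take at most $(1+\varepsilon)^2l$ in total, because the slowest member for each activity is the same throughout. The batches take at most $l$. Each of the $O(\varepsilon^{-3}\log^3\Delta)$ groups therefore takes at most $13l$. ∎
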